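# Minimal 2D Transport in PIE Realizations of Delayed PDEs with Constant Coefficients or Commensurate Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A 1D PDE with delay can be converted to a Partial Integral Equation (PIE) by storing its history in 2D transport equations. In this paper, we determine how much 2D transport is needed. We consider second-order systems with polynomial coefficients and an invertible leading coefficient, where either the coefficients are constant or the delays are commensurate. The frequency response from boundary input to state is to be realized by scalar 2D transport equations coupled to a 1D PIE. This PIE has polynomial parameters, may be in descriptor form, and must not be underdetermined. We prove that the least total transport time is an algebraic invariant of the PDE, independent of the boundary conditions. For constant coefficients, it is the largest delay that survives in the determinant of the symbol. We construct realizations that attain this minimum. In particular, a purely 1D realization exists if and only if the invariant is zero.

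## I. INTRODUCTION

We consider the problem of representing a delayed PDE with as little two-dimensional state as possible. Delays are commonly modeled by transport equations. When the delayed signal is finite-dimensional, the transport equation is 1D, and so is the resulting PIE [2]. Jagt and Peet [1] treated delay in the dynamics of a 1D PDE, as in
$$\mathbf u_t(t,x)=\mathbf u_{xx}(t,x)+a\,\mathbf u(t,x)+b\,\mathbf u(t-\tau,x). \tag{1}$$
Here the history depends on two variables, and they obtain a 2D PIE by coupling a 1D PIE to a 2D transport equation. For delay in the boundary conditions, their representation remains 1D.

However, the location of the delay does not settle the dimension. For example, consider
$$\partial_t\mathbf u_1=\partial_x^2\mathbf u_1,\qquad \partial_t\mathbf u_2=\partial_x^2\mathbf u_2+\mathbf u_1(t-\tau).$$
The delayed signal itself solves a heat equation, so it can be regenerated from delayed boundary values. It is then natural to ask whether a cleverer choice of state could also remove the second dimension from (1), and, for a general system, how much of it can be removed. Since a transport equation can always be cut into two shorter ones, we measure the 2D part of a model by its total transport time.

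Existing constructions give upper bounds. For $n$ equations with delays $\tau_1,\dots,\tau_K$, the construction in [1] uses a total time $n\sum_j\tau_j$. The PIETOOLS software likewise adds a transport state for each delay [3]. For delay differential equations, delayed channels can be reduced by exploiting low rank [4], and in synchronous circuits, storage is reduced by moving delays across nodes [6]. The closest analogue of our invariant is due to Verduyn Lunel [5]: a retarded ODE has no nontrivial small solutions exactly when its characteristic determinant has maximal exponential type. None of these results gives a lower bound in our setting, where arbitrarily many 1D PDEs and boundary delays may be used at no cost. We know of no earlier such bound.

In this paper, we find the exact minimum for second-order systems with an invertible leading coefficient, assuming either constant coefficients, or polynomial coefficients and commensurate delays. The minimum can be zero even when the delayed coefficient has rank $n-1$. For (1) with $b\neq0$ it is $\tau$, so the representation in [1] is minimal.

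Our proofs adapt several known tools. We describe linear systems by modules over rings of operators, as in [7]. The lower bound counts dimensions over Følner sets, as in the rank theory of [8]. The construction for commensurate delays applies a version of Silverman's structure algorithm [9] in the spatial variable, together with Cline's repeated rank factorization [10].

## II. PROBLEM FORMULATION

### A. Notation

The spatial domain is $[0,1]$. A *1D PI operator* acts between spaces of the form $\mathbb R^{n_0}\times L_2^{n_1}$ as
$$\begin{bmatrix}c\\ \mathbf v\end{bmatrix}\mapsto\begin{bmatrix}R_{00}c+\int_0^1R_{01}(\theta)\mathbf v(\theta)d\theta\\ R_{10}(x)c+R_0(x)\mathbf v(x)+\int_0^xR_1(x,\theta)\mathbf v(\theta)d\theta+\int_x^1R_2(x,\theta)\mathbf v(\theta)d\theta\end{bmatrix}.$$
Except in Section V, all parameters are real polynomial matrices.

Write $\partial=\partial_x$, and let $\lambda$ stand for $\partial_t$. Let $\mathbb D$ be the ring of differential operators in $\partial$ with coefficients in $\mathbb R[x,\lambda]$. This is a Noetherian domain, and therefore has a skew field of fractions $\mathbb F$. We use two standard facts [11, Ch. 2].

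- Finitely many elements of $\mathbb F$ have a common left denominator and a common right denominator.
- An element of a left $\mathbb D$-module $\mathcal N$ vanishes in $\mathbb F\otimes_{\mathbb D}\mathcal N$ if and only if a nonzero element of $\mathbb D$ annihilates it.

The degrees $\deg_\lambda$ and $\deg_\partial$ extend to $\mathbb F$ by $\deg(a^{-1}b)=\deg b-\deg a$. For either degree, if all entries of a square matrix $X$ have negative degree, then $I+X$ is invertible. To see this, inspect an entry of largest degree in a null vector.

Let $\mathbb S$ be the ring of finite sums $f=\sum_\gamma f_\gamma z^\gamma$, with $f_\gamma\in\mathbb F$ and $\gamma\in\mathbb R$. The symbol $z^\gamma$ is central and stands for delay by $\gamma$. For $f\ne0$, the *width* $\operatorname{wd}f$ is the largest exponent minus the smallest. Widths add under multiplication.

### B. Objectives and Approach

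We consider a Delayed PDE (DPDE) with state $\mathbf u(t,x)\in\mathbb R^n$ and boundary input $g(t)\in\mathbb R^{2n}$,
$$\mathbf u_t(t)=\sum_{j=0}^K\mathsf A_j\mathbf u(t-\tau_j),\qquad B\Lambda\mathbf u(t)=g(t). \tag{2}$$
Here $0=\tau_0<\dots<\tau_K$, $K\ge1$, $B\in\mathbb R^{2n\times4n}$, and
$$\mathsf A_j=A_{j0}(x)+A_{j1}(x)\partial+A_{j2}(x)\partial^2,\qquad \Lambda\mathbf u=(\mathbf u(0),\mathbf u(1),\mathbf u_x(0),\mathbf u_x(1)).$$
We assume throughout that the $A_{jk}$ are polynomial and that $\det A_{02}(x)\neq0$ on $[0,1]$. Define
$$P=\lambda I-\mathsf A_0,\qquad \Delta=P-\sum_{j=1}^Kz^{\tau_j}\mathsf A_j .$$
The matrix $P=\lambda(I-\lambda^{-1}\mathsf A_0)$ is invertible over $\mathbb F$. Since $P^{-1}=\lambda^{-1}(I+\mathsf A_0P^{-1})$, the entries of $P^{-1}$ have $\deg_\lambda\le-1$.

We compare (2) with models that have the architecture used in [1].

**Definition 1 (Interconnection).** An *interconnection* consists of a 1D PIE and $m\ge0$ scalar *lines*,
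$$\partial_t(\mathcal T\mathbf w)=\mathcal A\mathbf w+\mathcal B\mathbf p+\mathcal B_gg,\qquad \begin{bmatrix}\mathbf u\\ \mathbf q\end{bmatrix}=\mathcal C\mathbf w, \tag{3}$$
$$\mathbf p_i(t,x)=\mathbf q_i(t-\theta_i,x),\qquad \theta_i>0,\quad i=1,\dots,m, \tag{4}$$
where all operators are 1D PI operators. Its *length* is $\Theta=\sum_i\theta_i$. It is *determinate* if $\lambda_0\mathcal T-\mathcal A$ has finite-dimensional kernel for some $\lambda_0\in\mathbb C$. A *trajectory* on a time interval consists of locally integrable signals that satisfy (3) in the sense of distributions, and (4) whenever both times lie in the interval.

Each line is a 2D transport equation with state $\mathbf q_i(t-s\theta_i,x)$, $s\in[0,1]$. Delays of finite-dimensional signals are modeled within (3) and do not count towards the length. Since $\mathcal T$ may be singular, feedthrough terms and derivatives of inputs can be absorbed in $\mathbf w$. Determinacy excludes models such as $\mathcal T=\mathcal A=0$, whose state is arbitrary.

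A *mode* at frequency $\lambda\in\mathbb C$ is a complex solution in which every signal depends on time through the factor $e^{\lambda t}$. For (2), we require $\mathbf u(t)\in H^2$.

**Definition 2.** An interconnection *realizes* (2) if, for all $\lambda$ outside a discrete set of *exceptional frequencies*, the modes of the two systems give the same pairs $(\mathbf u,g)$.

It *reproduces the free solutions* of (2) if there is a $T_0\ge0$ with the following property. For every $T>T_0$, every smooth solution of (2) on $[0,T]$ with $g=0$ and smooth history agrees on $(T_0,T)$ with the output $\mathbf u$ of a trajectory.

When both systems have a transfer function from $g$ to $\mathbf u$, realization means that these functions coincide. We now define the invariant.

**Definition 3 (Essential delay $\ell$).**

(i) If the $A_{jk}$ are constant, the entries of $\Delta$ commute. Write $\det\Delta=\sum_\gamma\delta_\gamma(\lambda,\partial)z^\gamma$, and set
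$$\ell=\max\{\gamma:\delta_\gamma\ne0\}.$$

(ii) If the delays are commensurate, write $\tau_j=j\tau$, allowing some $\mathsf A_j$ to vanish. Set $\ell=r\tau$, where
$$r=\operatorname{rank}_{\mathbb F}G^{nK},\qquad G=\begin{bmatrix}P^{-1}\mathsf A_1\ \cdots\ P^{-1}\mathsf A_{K-1}&P^{-1}\mathsf A_K\\ I_{n(K-1)}&0\end{bmatrix}.$$

We call $r=\lim_k\operatorname{rank}G^k$ the *eventual rank* of $G$. When both cases apply, the definitions agree, because $\det\Delta=\det P\cdot\det(I-z^\tau G)$. Our main result is as follows.

**Theorem 4.** Let (2) have polynomial coefficients, with $\det A_{02}\ne0$ on $[0,1]$. Suppose that the coefficients are constant or that the delays are commensurate.

(a) Every determinate interconnection that realizes (2), or reproduces its free solutions, has length at least $\ell$.

(b) Some determinate interconnection of length $\ell$, with square $\mathcal T$ and $\mathcal A$, realizes (2).

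(c) For commensurate delays, the interconnection in (b) can be chosen with $r$ lines of length $\tau$ and finitely many exceptional frequencies. If the coefficients are also constant, it has no exceptional frequencies and reproduces the free solutions.

In particular, a determinate 1D PIE realizes (2) if and only if $\ell=0$.

We prove the theorem in three steps.

1. In Subsection III-A, we show that the outputs of a short interconnection satisfy a differential-difference relation on a short time window.
2. In Subsection III-B, we show that the solutions of (2) satisfy no such relation. This proves (a).
3. In Section IV, we move all inessential delay to the boundary. This proves (b) and (c).

## III. A LOWER BOUND ON THE LENGTH

### A. Relations Satisfied by an Interconnection

We first eliminate the state of the 1D PIE.

**Lemma 5.** For a determinate interconnection, there exist $0\ne d\in\mathbb D$ and a matrix $H$ over $\mathbb D$ such that every solution of (3) satisfies
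$$d\begin{bmatrix}\mathbf u\\ \mathbf q\end{bmatrix}=H\mathbf p \tag{5}$$
in the sense of distributions for $0<x<1$.

*Proof.* Let $k$ exceed the degrees of all parameters in (3), and let $\mathcal R$ be the $L_2\to L_2$ block of one of the operators. Integrating by parts $k$ times gives
$$\mathcal R\,\partial^kY=\mathsf RY+\pi,\qquad Y\in H^k,$$
where $\mathsf R$ is a matrix over $\mathbb D$ and $\pi$ is a polynomial in $x$ of degree less than $k$. The term $\pi$ vanishes if $Y$ has compact support in $(0,1)$. The input $g$ and the finite-dimensional part of $\mathbf w$ also contribute only polynomials of degree less than $k$ to the $L_2$-valued rows of (3).

Let $Y$ and $Y_p$ be $k$-fold antiderivatives in $x$ of the $L_2$ part of $\mathbf w$ and of $\mathbf p$. Applying $\partial^k$ to those rows gives
$$\partial^k\mathsf EY=\partial^k\mathsf BY_p,\qquad \partial^k\begin{bmatrix}\mathbf u\\ \mathbf q\end{bmatrix}=\partial^k\mathsf CY,\qquad \mathbf p=\partial^kY_p, \tag{6}$$
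where $\mathsf E,\mathsf B,\mathsf C$ correspond to $\lambda\mathcal T-\mathcal A,\mathcal B,\mathcal C$.

We claim that $\mathsf E$ has a left inverse over $\mathbb F$. Otherwise, $\mathsf Ev=0$ for some nonzero column $v$ over $\mathbb D$. Allowing complex coefficients and dividing by a power of $\lambda-\lambda_0$, we may assume that $v(\lambda_0)\ne0$. For every $\chi\in C_c^\infty(0,1)$, the state $(0,\partial^kv(\lambda_0)\chi)$ then lies in the kernel of $\lambda_0\mathcal T-\mathcal A$. Indeed, the $L_2$-valued rows equal $\mathsf E(\lambda_0)v(\lambda_0)\chi=0$, and the other rows vanish on integrating by parts. Taking $\chi$ with disjoint supports gives an infinite-dimensional kernel, a contradiction.

Now let $\mathcal N$ be the $\mathbb D$-module with generators $Y,Y_p,\mathbf p,\mathbf q,\mathbf u$ and relations (6). By the claim, the entries of $\mathbf u$ and $\mathbf q$ lie in the span of those of $\mathbf p$ in $\mathbb F\otimes\mathcal N$. Clearing denominators and torsion gives (5). ∎

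Next, we close the loop. A *window* is a tuple $I=(I_1,\dots,I_n)$ of finite unions of bounded intervals, and its size is $|I|=\sum_i|I_i|$. A row $Q\in\mathbb S^{1\times n}$ is *supported in* $I$ if its $i$th entry contains only powers $z^{-s}$ with $s\in I_i$. If $Q=\sum_sQ_sz^{-s}$ has coefficients in $\mathbb D$, it acts by $(Q\mathbf u)(t)=\sum_s(Q_s\mathbf u)(t+s)$.

**Lemma 6.** Consider a determinate interconnection of length $\Theta$, and a window $I$ in $[0,T_1)$ with $|I|>\Theta$. There exist $\epsilon>0$ and a nonzero row $Q$ with coefficients in $\mathbb D$, supported in $I$, such that every trajectory on $(0,T_1)$ satisfies $Q\mathbf u=0$ on $(0,\epsilon)\times(0,1)$.

*Proof.* Let $k$ be the total number of intervals in $I$. Choose $h>0$ so small that
$$|I|/h-k>\Theta/h+m. \tag{7}$$
For $J\in\mathbb N$, define the $h$-periodic set
$$F_J=\Big\{-\sum_{i=1}^m k_i\theta_i:\ k_i\in\{0,\dots,J\}\Big\}+h\mathbb Z,$$
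and let $\nu_J$ be its number of points per period. An interval of length $L$ contains between $(L/h-1)\nu_J$ and $(L/h+1)\nu_J$ points of $F_J$.

Fix an integer $J_0\ge1$ with $J_0\theta_i\ge T_1$ for all $i$. Since $1\le\nu_J\le(J+1)^m$, we have $\liminf_J\nu_{J+J_0}/\nu_J=1$. By (7), we can therefore choose $J$ such that
$$(|I|/h-k)\,\nu_J>(\Theta/h+m)\,\nu_{J+J_0}. \tag{8}$$

Let $S=F_{J+J_0}\cap[0,T_1)$ and $\epsilon=T_1-\max S$. Let $\mathcal N$ be the $\mathbb D$-module with generators $\mathbf u^s,\mathbf p^s,\mathbf q^s$ for $s\in S$. Its relations are (5) for each $s$, and $\mathbf p_i^s=\mathbf q_i^{s-\theta_i}$ whenever both superscripts lie in $S$. For any trajectory, the shifted signals $\mathbf u^s(t)=\mathbf u(t+s)$, and likewise $\mathbf p^s,\mathbf q^s$, satisfy these relations for $0<t<\epsilon$.

Take $s\in F_J\cap[0,T_1)$. In $\mathbb F\otimes\mathcal N$, the entries of $\mathbf u^s$ lie in the span of $\mathbf p^s$. If $s\ge\theta_i$, then $\mathbf p_i^s$ in turn lies in the span of $\mathbf p^{s-\theta_i}$. This recursion stops after at most $J_0$ steps. Hence all these entries lie in the span of
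$$\{\mathbf p_i^{s'}:\ 1\le i\le m,\ s'\in S\cap[0,\theta_i)\}.$$
The size of this set is at most the right side of (8). The number of elements $\mathbf u_i^s$ with $s\in F_J\cap I_i$ is at least the left side. These elements are therefore linearly dependent over $\mathbb F$, and clearing denominators and torsion gives $Q$. ∎

### B. Relations Satisfied by the Delayed PDE

We now show that any such relation must be an algebraic consequence of the DPDE.

**Lemma 7.** Suppose that the interconnection in Lemma 6 realizes (2) or reproduces its free solutions. Then $Q\in\mathbb S^{1\times n}\Delta$.

*Proof.* Consider formal series in $z$ over $\mathbb F$ with finitely many exponents below any bound. Among these, $\Delta$ has the inverse
$$\Delta^{-1}=\sum_{k\ge0}\Big(\sum_{j\ge1}z^{\tau_j}P^{-1}\mathsf A_j\Big)^kP^{-1}=\sum_{\beta\ge0}U_\beta z^\beta,\qquad \deg_\lambda U_\beta\le-1-\beta/\tau_K .$$
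Write $Q\Delta^{-1}=\sum_\gamma Y_\gamma z^\gamma$, so that $Y_\gamma=\sum_sQ_sU_{\gamma+s}$. It suffices to prove that $Y_\gamma=0$ for all large $\gamma$.

*Suppose that the interconnection realizes (2).* The coefficient of $\partial^2$ in $\Delta$ is $L=-\sum_{j\ge0}z^{\tau_j}A_{j2}(x)$. Division with respect to $\partial$ gives
$$Q=\tilde Y\Delta+\rho_0+\rho_1\partial,$$
where the coefficients of $\tilde Y$ and the entries of $\rho_0,\rho_1$ are polynomials in $x$, $\lambda$, powers of $z$, and $1/\det L$.

Substitute $z^\gamma=e^{-\lambda\gamma}$. For large $\operatorname{Re}\lambda$, the matrix $L$ is invertible on $[0,1]$. The ODE $\Delta\mathbf u=0$ then has smooth solutions with arbitrary Cauchy data at any given point, and each is a mode of (2) with $g=B\Lambda\mathbf u$. If $\lambda$ is not exceptional, each satisfies $Q\mathbf u=0$, so $\rho_0$ and $\rho_1$ vanish at that frequency. Distinct exponentials are linearly independent over the polynomials, and hence $\rho_0=\rho_1=0$ identically.

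Expanding $1/\det L$ in increasing powers of $z$, we conclude that each $Y_\gamma$ is polynomial in $\lambda$. For large $\gamma$ we also have $\deg_\lambda Y_\gamma<0$, so $Y_\gamma=0$.

*Suppose that the interconnection reproduces the free solutions.* Let $T=T_0+T_1$ and fix $\gamma>T_0+\epsilon+1$. Put $t_0=T_0+\epsilon/2-\gamma<-1$ and $\beta_0=T-t_0+1$. Choose $0\ne d\in\mathbb D$ such that $U_\beta d\in\mathbb D^{n\times n}$ for all $\beta\le\beta_0$. For smooth $\chi$ with compact support in $(t_0-\kappa,t_0+\kappa)\times(0,1)$, where $\kappa<1$, define
$$\mathbf u=\sum_{\beta\le\beta_0}z^\beta(U_\beta d)\chi .$$
Then $\Delta\mathbf u=d\chi$ for $t\le T$, and $\mathbf u$ vanishes near $x=0$ and $x=1$. Thus $\mathbf u$ solves (2) on $[0,T]$ with $g=0$.

By Lemma 6, $Q\mathbf u$ vanishes at the time $T_0+\epsilon/2=t_0+\gamma$. For small $\kappa$, only the terms with $\beta=\gamma+s$ contribute at this time, so $((Y_\gamma d)\chi)(t_0,\cdot)=0$. Since $\chi$ is arbitrary, $Y_\gamma d=0$, and hence $Y_\gamma=0$. ∎

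It remains to find a large window that supports no consequence of the DPDE.

**Lemma 8.** In both cases of Definition 3, there is a window $I$ with $|I|\ge\ell$ that supports no nonzero row of $\mathbb S^{1\times n}\Delta$.

*Proof.* Let $e_i$ denote the unit rows. We must find $I$ such that the monomials $z^{-s}e_i$, $s\in I_i$, are independent over $\mathbb F$ in $\mathcal M=\mathbb S^{1\times n}/\mathbb S^{1\times n}\Delta$.

*Constant coefficients.* Define $\mathbb S_0$ and $\mathcal M_0$ in the same way over the commutative field $\mathbb F_0=\mathbb R(\lambda,\partial)$. Since $\mathcal M=\mathbb F\otimes_{\mathbb F_0}\mathcal M_0$, it suffices to prove independence in $\mathcal M_0$.

Consider the rows of $\mathbb S_0^{1\times n}\Delta$ whose last nonzero entry is in position $i$. The row $(\det\Delta)e_i$ is one of them. Let $\ell_i$ be the infimum of the width of that entry over all such rows. By definition, the window $I_i=[0,\ell_i)$ supports no nonzero row of $\mathbb S_0^{1\times n}\Delta$.

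Choose one such row for each $i$, with last nonzero entry $c_i$. These rows form a triangular matrix $Y\Delta$, so $\prod_ic_i=\det Y\det\Delta$. As $\delta_0=\det P\ne0$, we obtain $\sum_i\operatorname{wd}c_i\ge\operatorname{wd}\det\Delta=\ell$. Taking infima gives $\sum_i\ell_i\ge\ell$.

*Commensurate delays.* Let $\mathcal M_\tau$ be the module presented by $\Delta$ over $\mathbb F[z^\tau,z^{-\tau}]$. Sorting exponents modulo $\tau$ gives
$$\mathcal M=\bigoplus_{0\le s<\tau}z^{-s}\mathcal M_\tau .$$
The module $\mathcal M_\tau$ is also presented by $I-z^\tau G$: the last $n(K-1)$ rows define delayed copies of the generators, and the first $n$ rows then become $P^{-1}\Delta$.

By Fitting's lemma, $G$ is similar over $\mathbb F$ to $\operatorname{diag}(G',G'')$, with $G'$ invertible of size $r$ and $G''$ nilpotent. The matrix $I-z^\tau G''$ is invertible, while $I-z^\tau G'$ presents a space of dimension $r$. Hence $\dim_{\mathbb F}\mathcal M_\tau=r$.

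Choose a basis of $\mathcal M_\tau$ consisting of monomials $z^{-k\tau}e_i$. For each basis element, include $[k\tau,(k+1)\tau)$ in $I_i$. The resulting window has size $r\tau$, and the direct sum gives the required independence. ∎

*Proof of Theorem 4(a).* Multiplication by a power of $z$ preserves $\mathbb S^{1\times n}\Delta$, so we may translate the window of Lemma 8 into some $[0,T_1)$. If $\Theta<\ell$, Lemma 6 gives a nonzero row supported in this window. By Lemma 7 it lies in $\mathbb S^{1\times n}\Delta$, contradicting Lemma 8. ∎

## IV. REALIZATIONS OF MINIMAL LENGTH

Having established the lower bound, we now construct realizations that attain it.

### A. A PIE Representation of Spatial State-Space Models

Let $\mathbb O=\mathbb R(\lambda)[x,1/\det A_{02}(x)]$. This is a principal ideal domain, closed under differentiation in $x$. A *spatial model* is a boundary value problem
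$$\begin{aligned}\partial\mathbf y&=M\mathbf y+N\mathbf p,&\quad \mathbf q&=C\mathbf y+D\mathbf p,&\quad \mathbf p_i&=e^{-\lambda\theta_i}\mathbf q_i,\\ B\Lambda\mathbf u&=g,& \Gamma\mathbf y(0)&=0.\end{aligned} \tag{9}$$
Here $\mathbf y$ has $n_y$ entries, the first $2n$ being $(\mathbf u,\mathbf u_x)$, and $M,N,C,D$ are matrices over $\mathbb O$. The matrix $\Gamma$ has $n_y-2n$ rows. Its entries are finite sums $\sum_{\gamma\ge0}c_\gamma(\lambda)e^{-\lambda\gamma}$ with real rational $c_\gamma$.

**Lemma 9.** For every spatial model there is a determinate interconnection, with the same lines and square $\mathcal T,\mathcal A$, whose modes correspond bijectively to the solutions of (9). The correspondence preserves $(\mathbf u,g)$ and holds at every $\lambda$ other than the finitely many poles of the coefficients.

*Proof.* Write $\mathbf y=c+\int_0^x\mathbf v$. Take as unknowns $c$, $\mathbf v$, $\mathbf q$ and a copy $\hat{\mathbf p}$ of $\mathbf p$, with the equation $\hat{\mathbf p}=\mathbf p$. For each delay $\gamma>0$ in $\Gamma$, add an unknown $\boldsymbol\psi_\gamma$ and the 1D transport equation
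$$\boldsymbol\psi_\gamma+\gamma\lambda\Big(c+\int_0^x\boldsymbol\psi_\gamma\Big)=0 .$$
This allows us to replace $e^{-\lambda\gamma}c$ by $c+\int_0^1\boldsymbol\psi_\gamma$.

After clearing denominators, the equations other than the lines form a square system
$$\sum_{k=0}^{k_0}\lambda^k\mathcal R_k\mathbf w_0=\mathcal B\mathbf p+\mathcal B_gg$$
with 1D PI operators $\mathcal R_k$. Adding the unknowns $\mathbf w_k=\lambda\mathbf w_{k-1}$, $1\le k\le k_0$, brings it to the form (3). If $\mathbf p=0$ and $\lambda$ is not a pole, all unknowns are determined by $c$. The interconnection is therefore determinate. ∎

### B. Commensurate Delays

The *loop symbol* of (9) is the $m\times m$ matrix $D+C(\partial-M)^{-1}N$ over $\mathbb F$. We remove lines until this matrix is invertible.

**Proposition 10.** If $\tau_j=j\tau$, there is a spatial model with $r$ lines of length $\tau$ whose solutions correspond bijectively to the modes of (2), for all but finitely many $\lambda$. If the $A_{jk}$ are constant, its coefficients can be chosen without poles, and the correspondence holds for all $\lambda$.

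*Proof.* If the $A_{jk}$ are constant, replace $\mathbb O$ throughout by the principal ideal domain $\mathbb R[\lambda]$.

*Initial model.* Let $\mathbf u_j$ represent $e^{-\lambda j\tau}\mathbf u$, and take
$$\mathbf y=(\mathbf u_j,\partial\mathbf u_j)_{j=0}^K,\qquad \mathbf p=(\partial^2\mathbf u_j)_{j=1}^K,\qquad \mathbf q=(\partial^2\mathbf u_j)_{j=0}^{K-1}.$$
Solve $P\mathbf u_0=\sum_{j\ge1}\mathsf A_j\mathbf u_j$ for $\partial^2\mathbf u_0$, and require $\mathbf u_j-e^{-\lambda\tau}\mathbf u_{j-1}$ and its derivative to vanish at $x=0$. This spatial model describes the modes of (2) and has $nK$ lines of length $\tau$. Its loop symbol $\partial^2G\partial^{-2}$ has eventual rank $r$.

*Reduction.* Consider any spatial model with $m>0$ lines of length $\tau$ and loop symbol $\hat G$. Let $\mathcal W\subset\mathbb O^{1\times(n_y+m)}$ be the smallest submodule that contains the rows of $[C\ \ D]$ and satisfies
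$$(c,0)\in\mathcal W\ \Longrightarrow\ (c_x+cM,\ cN)\in\mathcal W. \tag{10}$$
Let $\mathcal W_0$ consist of its elements of the form $(c,0)$. Both $\mathcal W_0$ and $\mathcal W/\mathcal W_0\subset\mathbb O^{1\times m}$ are free. Let the rows of $[C_0\ \ 0]$ be a basis of the first, and let the rows of $[C_1\ \ D_1]$ lift a basis of the second. Then $D_1$ has $\tilde m\le m$ rows, which are independent.

By construction, there are matrices $M_0,N_0,E_0,E_1$ over $\mathbb O$ with
$$\begin{bmatrix}(C_0)_x+C_0M&C_0N\\ C&D\end{bmatrix}=\begin{bmatrix}M_0&N_0\\E_0&E_1\end{bmatrix}\begin{bmatrix}C_0&0\\C_1&D_1\end{bmatrix}.$$
Thus, whenever the first two equations of (9) hold, the signals $\boldsymbol\zeta=C_0\mathbf y$ and $\tilde{\mathbf q}=C_1\mathbf y+D_1\mathbf p$ satisfy
$$\partial\boldsymbol\zeta=M_0\boldsymbol\zeta+N_0\tilde{\mathbf q},\qquad \mathbf q=E_0\boldsymbol\zeta+E_1\tilde{\mathbf q}. \tag{11}$$

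Define a new model with state $(\mathbf y,\tilde{\boldsymbol\zeta})$ by replacing the lines $\mathbf p=e^{-\lambda\tau}\mathbf q$ with
$$\begin{aligned}\tilde{\mathbf p}&=e^{-\lambda\tau}\tilde{\mathbf q},&\quad \mathbf p&=E_0\tilde{\boldsymbol\zeta}+E_1\tilde{\mathbf p},\\ \partial\tilde{\boldsymbol\zeta}&=M_0\tilde{\boldsymbol\zeta}+N_0\tilde{\mathbf p},& \tilde{\boldsymbol\zeta}(0)&=e^{-\lambda\tau}C_0(0)\mathbf y(0).\end{aligned}$$
After substituting for $\mathbf p$, this is a spatial model with $\tilde m$ lines. By (11), every old solution gives a new one with $\tilde{\boldsymbol\zeta}=e^{-\lambda\tau}\boldsymbol\zeta$.

Conversely, for a new solution, the error $\mathbf e=\tilde{\boldsymbol\zeta}-e^{-\lambda\tau}\boldsymbol\zeta$ satisfies $\partial\mathbf e=M_0\mathbf e$ and $\mathbf e(0)=0$. Hence $\mathbf e=0$, and (11) gives $\mathbf p=e^{-\lambda\tau}\mathbf q$. The two models are therefore equivalent away from the poles of their coefficients.

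*Termination.* Put
$$X=(\partial-M)^{-1}N,\qquad G_1=D_1+C_1X,\qquad R=E_1+E_0(\partial-M_0)^{-1}N_0 .$$
The identities behind (11) give $\hat G=RG_1$, and the new loop symbol is $G_1R$. Since $(RG_1)^{k+1}=R(G_1R)^kG_1$, and symmetrically, the two symbols have the same eventual rank. We repeat the reduction as long as it lowers $m$. If $m$ reaches zero, then $r=0$ and we are done.

Otherwise, we reach a model with $\tilde m=m$. Then $D_1$ is invertible over $\mathbb R(\lambda,x)$. The entries of $X$ have negative $\deg_\partial$, so $G_1$ is invertible over $\mathbb F$. The rows $(c,c')$ for which $cX+c'\in\mathbb F^{1\times m}\hat G$ form an $\mathbb O$-module containing the rows of $[C\ \ D]$. This module satisfies (10), because $\partial cX=(c_x+cM)X+cN$, and so it contains $\mathcal W$. Hence the rows of $G_1$ lie in the row space of $\hat G$. It follows that $\hat G$ is invertible, and $m=r$. ∎

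### C. Constant Coefficients and Arbitrary Delays

For arbitrary delays, we instead diagonalize the system with respect to $\partial$.

**Proposition 11.** If the $A_{jk}$ are constant, there is a spatial model of length at most $\ell$ whose solutions correspond bijectively to the modes of (2), for all $\lambda$ outside a discrete set.

*Proof.* The delays generate a free abelian group of finite rank. Hence $\mathbb A=\mathbb R(\lambda)[z^{\pm\tau_1},\dots,z^{\pm\tau_K}]$ is a Laurent polynomial ring and has unique factorization. Let $\mathbb L$ be its field of fractions.

*Diagonalization.* The Smith form over $\mathbb L[\partial]$ gives unimodular matrices $U,V$ with
$$U\Delta V=\operatorname{diag}(f_1,\dots,f_n).$$
After scaling by elements of $\mathbb L$, we may assume that $V$ has entries in $\mathbb A[\partial]$ with nonnegative exponents of $z$. We may also assume that each $f_i\in\mathbb A[\partial]$ is primitive, with least exponent zero.

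By Gauss's lemma, $\det\Delta=c\prod_if_i$ with $c\in\mathbb A$. Writing $\omega_i=\operatorname{wd}f_i$ and $\kappa_i=\deg_\partial f_i$, we obtain
$$\sum_i\omega_i\le\ell,\qquad \sum_i\kappa_i=2n.$$
Comparing coefficients of $z^0$ gives $\det P=c_0\prod_if_{i,0}$. Since $\deg_\partial\det P=2n$, each undelayed part $f_{i,0}$ has the full order $\kappa_i$.

The substitution $z^\gamma=e^{-\lambda\gamma}$ turns nonzero elements of $\mathbb L$ into nonzero meromorphic functions. Outside a discrete set of frequencies, $\mathbf u=V\boldsymbol\eta$ is therefore a bijection between the solutions of $f_i\boldsymbol\eta_i=0$, $1\le i\le n$, and those of $\Delta\mathbf u=0$.

*Shortening the output map.* The $i$th column of $V$ may contain delays longer than $\omega_i$. Working over $\mathbb R(\lambda,\partial)$ and modulo $f_i$, any power $z^\gamma$ with $\gamma>\omega_i$ equals a combination of powers with exponents in $[0,\gamma-\epsilon_i]$. Here $\epsilon_i>0$ is the gap between the two largest exponents of $f_i$. If $\omega_i=0$, the combination is zero. Finitely many such replacements, followed by clearing denominators, give
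$$aV=W+X\operatorname{diag}(f_1,\dots,f_n),\qquad 0\neq a\in\mathbb R(\lambda)[\partial]. \tag{12}$$
The matrices $W,X$ are over $\mathbb A[\partial]$, and the $i$th column of $W$ has exponents in $[0,\omega_i]$. We may assume $\deg_\partial a\ge2$.

*The model.* Choose $k$ larger than all $\kappa_i$, than $\deg_\partial W$, and than $\deg_\partial a+\deg_\partial V$. Impose
$$\partial^{k-\kappa_i}f_i\boldsymbol\eta_i=0,\qquad a\mathbf u=W\boldsymbol\eta, \tag{13}$$
together with $B\Lambda\mathbf u=g$ and
$$\partial^j(f_i\boldsymbol\eta_i)(0)=0\quad(j<k-\kappa_i),\qquad \partial^j(\mathbf u-V\boldsymbol\eta)(0)=0\quad(j<\deg_\partial a). \tag{14}$$
By (12) and uniqueness for ODEs, (13) and (14) are equivalent to $f_i\boldsymbol\eta_i=0$ and $\mathbf u=V\boldsymbol\eta$.

Pass $\partial^k\boldsymbol\eta_i$ through consecutive lines of total length $\omega_i$, with a line ending at each exponent $\gamma>0$ that occurs in $f_i$ or in the $i$th column of $W$. Recover $z^\gamma\boldsymbol\eta_i$ from the output of that line by $k$ integrations, using the delayed Cauchy data of $\boldsymbol\eta_i$ at $x=0$.

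Let $\mathbf y$ consist of the derivatives of $\mathbf u$ of order less than $\deg_\partial a$, and those of the $\boldsymbol\eta_i$ and their delayed copies of order less than $k$. Since $f_{i,0}$ has order $\kappa_i$, equations (13) can be solved for $\partial^k\boldsymbol\eta_i$ and the highest derivative of $\mathbf u$. Since $\sum_i\kappa_i=2n$, conditions (14) and the delayed Cauchy data number $n_y-2n$. The system thus has the form (9), with length $\sum_i\omega_i\le\ell$. ∎

*Proof of Theorem 4(b) and (c).* Apply Lemma 9 to the models of Propositions 10 and 11. By part (a), the length in Proposition 11 is exactly $\ell$.

It remains to check the claim about free solutions, for constant coefficients and commensurate delays. In that case, the maps from old to new signals in Proposition 10 and Lemma 9 involve no division by polynomials in $\lambda$. With $\lambda=\partial_t$, they apply to any smooth solution of (2), and all the identities hold once $t$ exceeds a fixed multiple of $\tau$. This gives the required trajectory. ∎

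## V. PIES WITH NON-POLYNOMIAL KERNELS

Theorem 4 assumes polynomial parameters and a PI output map. For the heat equation (1), a spectral obstruction remains when both assumptions are dropped, provided that $\mathcal T$ has no multiplier term.

**Proposition 12.** Let $\mathcal T,\mathcal A$ be bounded 1D PI operators with square-integrable kernels. Suppose that $\mathcal T$ has $R_0=0$ and that $\lambda_0\mathcal T-\mathcal A$ is boundedly invertible for some $\lambda_0$. If $b\ne0$, the eigenvalues of $\lambda\mathcal T-\mathcal A$ cannot include all eigenvalues of (1) with Dirichlet conditions.

*Proof.* The operator $(\lambda_0\mathcal T-\mathcal A)^{-1}\mathcal T$ is Hilbert–Schmidt, so its eigenvalues are square summable. Hence $\sum|\lambda-\lambda_0|^{-2}<\infty$ over the eigenvalues of the pencil.

Let $\mu_k=k^2\pi^2-a$. For large $k$, the map
$$\lambda\mapsto-\tau^{-1}\big[\log(\mu_k/b)+\log(1+\lambda/\mu_k)\big]$$
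is a contraction of the closed unit disk centered at $-\tau^{-1}\log(\mu_k/b)$. Its fixed point satisfies $\lambda_k+\mu_k=be^{-\lambda_k\tau}$, and is an eigenvalue of (1) with eigenfunction $\sin k\pi x$. The $\lambda_k$ are distinct and $|\lambda_k|=O(\log k)$, so the sum over these eigenvalues diverges. ∎

## VI. EXAMPLES

### A. Scalar Equations

If $n=1$ and $\mathsf A_K\ne0$, both cases of Definition 3 give $\ell=\tau_K$. Thus, for the delayed heat equation studied in [1], the 2D transport equation can be neither removed nor shortened, whatever the boundary conditions.

### B. Networks of Heat Equations

Consider a directed graph with one equation at each node,
$$\partial_t\mathbf u_i=a_i\partial_x^2\mathbf u_i+\sum_{j\to i}b_{ij}\mathbf u_j(t-\tau_{ij}),\qquad a_i>0 .$$
Expanding the determinant over families $\mathscr C$ of vertex-disjoint cycles gives
$$\det\Delta=\sum_{\mathscr C}(-1)^{\#\mathscr C}\,b(\mathscr C)\,z^{\tau(\mathscr C)}\prod_{i\notin\mathscr C}(\lambda-a_i\partial^2),$$
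where $b(\mathscr C)$ is the product of the gains and $\tau(\mathscr C)$ is the sum of the delays. Distinct families give distinct monomials in the gains. For generic gains, therefore,
$$\ell=\max_{\mathscr C}\tau(\mathscr C).$$
For a bidirectional star, this is the longest round trip, however many leaves there are. Every acyclic network has a 1D realization, although a chain with a common delay has a delayed coefficient of rank $n-1$.

### C. Feedback Loops that Cancel

Let $\mathsf H=\partial_t-\partial_x^2$, and consider
$$\mathsf H\mathbf u_1=\mathbf u_2,\qquad \mathsf H\mathbf u_2=\mathbf u_3+\mathbf u_1(t-\tau),\qquad \mathsf H\mathbf u_3=-\mathbf u_2(t-\tau).$$
Both delayed terms lie on feedback loops, yet $\det\Delta=(\lambda-\partial^2)^3$, so $\ell=0$. A 1D model is
$$\mathsf H\mathbf u_1=\mathbf u_2,\quad \mathsf H\mathbf u_2=\mathbf v_1,\quad \mathsf H\mathbf u_3=-\mathbf v_3,\quad \mathsf H\mathbf v_1=\mathsf H\mathbf v_2=0,\quad \mathsf H\mathbf v_3=\mathbf v_2 .$$
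Besides the original boundary conditions, we require zero Cauchy data at $x=0$ for
$$\mathbf e_1=\mathbf v_1-\mathbf u_3-\mathbf u_1(t-\tau),\qquad \mathbf e_2=\mathbf v_2-\mathbf v_1(t-\tau),\qquad \mathbf e_3=\mathbf v_3-\mathbf u_2(t-\tau).$$
Since $\mathsf H\mathbf e_2=0$, $\mathsf H\mathbf e_3=\mathbf e_2$ and $\mathsf H\mathbf e_1=\mathbf e_3$, every mode has $\mathbf e=0$. Conversely, the equations $\mathbf e=0$ extend every mode of the original system to one of the 1D model.

### D. Spatially Varying Coupling

The essential delay cannot be computed by freezing the coefficients. Consider
$$\mathbf u_t=\mathbf u_{xx}+\begin{bmatrix}x\\1\end{bmatrix}\begin{bmatrix}1&-x\end{bmatrix}\mathbf u(t-\tau).$$
The coupling matrix is nilpotent at every $x$, so every frozen system has $\ell=0$. However, with $P_0=\lambda-\partial^2$, the matrix $G$ has the same eventual rank as the scalar
$$P_0^{-1}x-xP_0^{-1}=2\,\partial P_0^{-2}\neq0 .$$
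Hence $\ell=\tau$.

## VII. CONCLUSION

In this paper, we determined the least amount of 2D transport needed to realize a delayed second-order PDE by coupling it to a determinate 1D PIE with polynomial parameters. The result assumes an invertible leading coefficient, and either constant coefficients or polynomial coefficients with commensurate delays. The minimum is the essential delay $\ell$, and all remaining delay can be moved to the boundary.

The minimal realizations are equivalences of frequency responses. For constant coefficients with commensurate delays, they also preserve all eigenvalues and reproduce smooth solutions after a finite transient. We have not shown that they are well-posed in a prescribed norm, or that they preserve feasibility of the stability test in [1]. Systems that combine variable coefficients with incommensurate delays are not covered, nor are 2D PIEs whose 2D states obey dynamics other than transport.

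## REFERENCES

[1] D. S. Jagt and M. M. Peet, "Representation of PDE systems with delay and stability analysis using convex optimization – Extended version," arXiv:2211.05326, 2022.

[2] M. M. Peet, "Representation of networks and systems with delay: DDEs, DDFs, ODE-PDEs and PIEs," *Automatica*, vol. 127, 2021.

[3] S. Shivakumar, D. Jagt, D. Braghini, A. Das, Y. Peet, and M. Peet, "PIETOOLS 2025: User manual," arXiv:2501.17854.

[4] M. M. Peet, "Minimal differential difference realizations of delay differential, differential difference, and neutral delay systems," *IEEE Control Systems Letters*, vol. 5, 2021.

[5] S. M. Verduyn Lunel, "A sharp version of Henry's theorem on small solutions," *J. Differential Equations*, vol. 62, 1986.

[6] C. E. Leiserson and J. B. Saxe, "Retiming synchronous circuitry," *Algorithmica*, vol. 6, 1991.

[7] F. Chyzak, A. Quadrat, and D. Robertz, "Effective algorithms for parametrizing linear control systems over Ore algebras," *Appl. Algebra Engrg. Comm. Comput.*, vol. 16, 2005.

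[8] G. Elek, "The rank of finitely generated modules over group algebras," *Proc. Amer. Math. Soc.*, vol. 131, 2003.

[9] L. M. Silverman, "Inversion of multivariable linear systems," *IEEE Trans. Automatic Control*, vol. 14, 1969.

[10] R. E. Cline, "Inverses of rank invariant powers of a matrix," *SIAM J. Numer. Anal.*, vol. 5, 1968.

[11] J. C. McConnell and J. C. Robson, *Noncommutative Noetherian Rings*. American Mathematical Society, 2001.
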